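\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ig}{\mathcal{I}_{\mathrm{grad}}}
\DeclareMathOperator{\cd}{cd}

\title{Sum of Squares Certificates over Gradient Ideals\\
Can Require Cofactors of Exponential Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a non-negative polynomial with rational coefficients, in $n$
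variables and of degree at most $d$, which attains its infimum and whose
gradient ideal is zero-dimensional and radical. Magron, Safey El Din and Vu
proved that $f=\sigma+\sum_i\phi_i\,\partial f/\partial x_i$ over the rationals,
with $\sigma$ a sum of squares. If $f$ has no critical point at infinity,
cofactors $\phi_i$ of degree $O(nd)$ are known to suffice.

We show that without this extra assumption the degree can be exponential. For
$n\geq3$ and even $d\geq4$, the worst-case degree of the cofactors lies between
$\lfloor c\,(d/2)^n\rfloor$ and $(d-1)^n+2n(d-2)$, where $c>0$ is an absolute
constant. This holds for both real and rational certificates. For rational
certificates, the lower bound is reached by polynomials which are sums of
squares over the reals. In two variables the degree is $O(d)$.

For $n\geq4$ and even $d\geq6$, we also give such polynomials of bitsize
$O(\tau+n\log d)$ for which $\sigma$, whatever its degree, takes
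$\Omega(\tau(d/2)^{n-3})$ bits to write in the monomial basis.
\end{abstract}

\section{Introduction}

Let $x=(x_1,\dots,x_n)$, write $\partial_i$ for $\partial/\partial x_i$, and let
$\K$ be $\Q$ or $\R$. A sum of squares (SOS) over $\K$ is a finite, possibly
empty, sum $\sum_jc_jq_j^2$ with $c_j\in\K$ positive and $q_j\in\K[x]$. We call
$f\in\Q[x]$ \emph{admissible} if it is non-negative on $\R^n$, attains its
infimum there, and its gradient ideal
$\Ig(f)=\langle\partial_1f,\dots,\partial_nf\rangle$ is zero-dimensional and
radical. A \emph{certificate} for $f$ over $\K$ is an identity
\begin{equation}\label{eq:cert}
f=\sigma+\sum_{i=1}^n\phi_i\,\partial_if,
\qquad \sigma\text{ an SOS over }\K,\quad \phi_i\in\K[x].
\end{equation}
We call the $\phi_i$ its \emph{cofactors}. This paper asks how large the
certificates of an admissible polynomial have to be.

\paragraph{Prior works.}
Real certificates exist by results of Parrilo \cite{Par} and of Nie, Demmel and
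Sturmfels \cite{NDS}. The latter search for them with a hierarchy of
semidefinite programs, indexed by the degree of the cofactors. Magron, Safey El
Din and Vu \cite{MSV} proved that every admissible $f$ has a rational
certificate. For $f$ of degree $d$ with coefficients of bitsize $\tau$, they
compute a suitable $\sigma$ of degree at most $d(d-1)^n$ and bitsize
$O((\tau+n+d)d^{5n+2})$. Their algorithm expresses $f-\sigma$ in terms of a
lexicographic Gr\"obner basis of $\Ig(f)$, so the cofactors in \eqref{eq:cert}
are not part of its output.

Much smaller degrees have since been obtained under an assumption at infinity.
Hua and Qu \cite{HQ} showed that real certificates of degree $O(nd)$ exist when
$f$ has no critical point at infinity, that is, when its leading form has no
non-zero complex critical point. Baldi, Krick and Mourrain \cite{BKM} obtained
rational certificates of degree $O(nd)$ when the generators of the ideal form a
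graded basis, which includes this case. They also lowered the bitsize of
$\sigma$ to $\widetilde O(\tau d^{3n})$ times a degree parameter. One may
therefore hope that degree $O(nd)$ suffices under the hypotheses of \cite{MSV}
alone.

Exponential lower bounds are known for arbitrary polynomial systems. The example
of Mora, Lazard, Masser and Philippon (see \cite{Bro,Kol}) gives one for the
degrees in the Nullstellensatz, and Grigoriev and Vorobjov \cite{GV} proved one
for the Positivstellensatz. Lower bounds on the coefficients of SOS proofs, under
restrictions on their degree or their number of monomials, are given in
\cite{OD,RW,Hak}. These examples do not apply directly to \eqref{eq:cert}. There
the equations are dictated by the polynomial to be certified, and $\sigma$ can
be chosen freely. For instance, the sum of the squares of the equations of a
hard system has a certificate with no cofactors at all. We know of no earlier
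exponential lower bound for the degree in \eqref{eq:cert}.

\paragraph{Contributions.}
Let $\cd_\K(f)$ be the least value of $\max_i\deg\phi_i$ over all certificates
for $f$ over $\K$, with the convention $\deg0=0$. Let $D_\K(n,d)$ be the
supremum of $\cd_\K(f)$ over all admissible $f$ in $n$ variables of degree at
most $d$. Throughout, $d\geq4$ is even.
\begin{itemize}
\item For $n\geq3$ we prove (Corollary~\ref{cor:main}) that
\[
\lfloor c\,(d/2)^n\rfloor\leq D_\R(n,d)\leq D_\Q(n,d)\leq(d-1)^n+2n(d-2),
\]
with an absolute constant $c>0$. Thus the worst-case degree is $\Theta(d^n)$ for
each fixed $n\geq3$, and it is exponential in $n$ already for quartics. In
particular, the assumptions at infinity in \cite{HQ,BKM} cannot be removed. The
lower bound is the new part. Three variables are necessary, since
$D_\Q(2,d)\leq3d-7$ (Proposition~\ref{prop:upper}).

\item Asking for rational coefficients can by itself cause this growth. The same
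lower bound holds for $\cd_\Q(f)$ with $f$ admissible and an SOS over $\R$
(Theorem~\ref{thm:main}). Such an $f$ needs no cofactors over $\R$, and needs
cofactors of degree at least $\lfloor c\,(d/2)^n\rfloor$ over $\Q$.

\item For $n\geq4$, $d\geq6$ and $\tau\geq3$, we construct an admissible $f$ of
bitsize $O(\tau+n\log d)$ such that every SOS congruent to $f$ modulo $\Ig(f)$
takes $\Omega(\tau(d/2)^{n-3})$ bits in the monomial basis
(Theorem~\ref{thm:bits}). This holds in every degree and does not depend on the
generators chosen for the ideal. So a factor $\tau d^{\Omega(n)}$ in the bitsize
bounds of \cite{MSV,BKM} is unavoidable.
\end{itemize}

The degree bound combines two known ideas. The first is Scheiderer's example
\cite[Example~3.4]{NDS} of a degenerate zero which prevents the existence of any
certificate. The second is the chain of powers from \cite{Bro,Kol}. An
admissible polynomial has no degenerate zero. However, the chain lets it approach
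one, with exponentially high order of contact, along a curve going to infinity.
We show that cofactors of low degree cannot distinguish the two situations.

\paragraph{Structure of the paper.}
Section~\ref{sec:pre} states the results we use and two lemmas producing
admissible polynomials. Section~\ref{sec:deg} treats the degree of the cofactors
and Section~\ref{sec:bits} the size of the squares. Routine proofs are collected
in the appendix.

\section{Preliminaries}\label{sec:pre}

The ideal $\Ig(f)$ is zero-dimensional and radical exactly when every complex
critical point of $f$ is \emph{non-degenerate}, meaning that the Hessian is
invertible there. The \emph{bitsize} of a polynomial is the largest bitsize of
its coefficients. The next three theorems are used only for the upper bounds.

\begin{theorem}[{\cite[Theorem~3.1]{MSV}}]\label{thm:MSV}
Every admissible polynomial has a certificate over $\Q$.
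\end{theorem}

\begin{theorem}[{\cite[Section~5]{DFGS}}]\label{thm:DFGS}
Let $g_1,\dots,g_n\in\Q[x]$ have degree at most $\delta$, where $\delta\geq3$,
and generate a zero-dimensional ideal $I$. Every $p\in I$ can be written as
$\sum_i\phi_ig_i$ with $\phi_i\in\Q[x]$ and $\deg\phi_i\leq\deg p+\delta^n$.
\end{theorem}

\begin{theorem}[{\cite[Theorem~4.8]{Sch01}}]\label{thm:Sch}
In a two-dimensional regular local ring containing $\Q$, every element which is
non-negative on the real spectrum is a sum of squares.
\end{theorem}

Consider a family $f_\lambda=f_0+\lambda_1h_1+\dots+\lambda_\nu h_\nu$, where
$f_0,h_1,\dots,h_\nu\in\Z[x]$ have degree at most $d$, and a Zariski open set
$\Omega\subset\C^n$. Call $\lambda\in\C^\nu$ \emph{good} if all critical points
of $f_\lambda$ in $\Omega$ are non-degenerate. By Sard's theorem, almost every
$\lambda$ is good as soon as $(x,\lambda)\mapsto\nabla f_\lambda(x)$ is a
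submersion at each of its zeros with $x\in\Omega$ and $\lambda\neq0$. The
following two lemmas are proved in Appendix~\ref{app:generic}.

\begin{lemma}\label{lem:grid}
If almost every $\lambda$ is good, then some
$\lambda\in\{1,\dots,nd^{n+1}+1\}^\nu$ is good.
\end{lemma}

\begin{lemma}\label{lem:morse}
Let $f_0\in\Z[x]$ be non-negative, of degree at most $d$, with a zero
$a\in\R^n$. Let $P_1,\dots,P_J\in\Z[x]$ have degree at most $d/2-1$. Assume that
\begin{itemize}
\item[\rm a)] the set of complex solutions of $P_1=\dots=P_J=0$, $\nabla f_0=0$
is $\{a\}$;
\item[\rm b)] the Hessian of $f_0+\sum_jP_j^2$ at $a$ is positive definite.
\end{itemize}
Then there are quadratic polynomials
$Q_j=\lambda_{j0}+\sum_{i=1}^n(\lambda_{ji}x_i^2+\lambda'_{ji}(x_i+1)^2)$, with
all parameters in $\{1,\dots,nd^{n+1}+1\}$, such that $f=f_0+\sum_jP_j^2Q_j$ is
admissible and $f(a)=0$.
\end{lemma}

\section{Degree of the cofactors}\label{sec:deg}

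\subsection{The lower bound}

\begin{theorem}\label{thm:main}
Let $d\geq4$ be even, and assume one of the following:
\begin{itemize}
\item[\rm i)] $n\geq3$, $d\geq32$ and $L=10^{-3}(d/2)^n$;
\item[\rm ii)] $n\geq16$ and $L=(d/2)^{n-15}$.
\end{itemize}
For each $\K\in\{\Q,\R\}$ there is an admissible $f\in\Z[x]$, of degree at most
$d$ and bitsize $O(n\log d)$, with minimum $0$, such that $\cd_\K(f)\geq L$.
For $\K=\Q$, this polynomial can be chosen to be an SOS over $\R$.
\end{theorem}

We give a criterion for $\cd_\K(f)$ to be large in Subsection~\ref{sec:obs}, and
apply it to cases i) and ii) in Subsections~\ref{sec:large} and~\ref{sec:any}.

\subsection{An obstruction at infinity}\label{sec:obs}

For a polynomial $G$ in variables $s=(s_0,\dots,s_r)$, we write $G_j$ for
$\partial G/\partial s_j$.

\begin{definition}
A non-negative form $M\in\Z[s]$ is \emph{$\K$-rigid} if it has a real zero $p$
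with $p_0=1$, and if the only linear forms $\ell_0,\dots,\ell_r\in\K[s]$ for
which $\sum_j\ell_jM_j$ is an SOS over $\K$ are $\ell_0=\dots=\ell_r=0$.
\end{definition}

Since $0$ counts as an SOS, the partial derivatives of a rigid form have no
linear syzygy. We use the forms of Motzkin, of Choi and Lam \cite{CL}, and of
Scheiderer \cite{Sch16}:
\begin{align*}
M^{\rm Mo}&=s_0^6+s_1^4s_2^2+s_1^2s_2^4-3s_0^2s_1^2s_2^2,\\
M^{\rm CL}&=s_0^4+s_1^2s_2^2+s_2^2s_3^2+s_1^2s_3^2-4s_0s_1s_2s_3,\\
M^{\rm S}&=\prod_{\theta^4-\theta+1=0}(s_0+\theta s_1+\theta^2s_2).
\end{align*}

\begin{lemma}\label{lem:rigid}
The forms $M^{\rm Mo}$ and $M^{\rm CL}$ are $\R$-rigid. The form $M^{\rm S}$ is
$\Q$-rigid and is an SOS over $\R$.
\end{lemma}

The proof is in Appendix~\ref{app:rigid}. For the rest of this subsection, fix a
$\K$-rigid form $M$ of degree $m$ and an integer $N\geq1$, and put
\[
G=M+s_0^{m+2}.
\]
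Let $\xi=(\xi_1,\dots,\xi_r)$ be new variables, set $\xi_0=1$, and let
$\mathcal A=\K[\xi][t,t^{-1}]$. The \emph{order} of an element of $\mathcal A$
is the least exponent of $t$ occurring in it, and $O(t^k)$ denotes an element of
order at least $k$. The next lemma is a version of the argument of
\cite[Example~3.4]{NDS} which allows the cofactors and the squares to have
poles.

\begin{lemma}\label{lem:key}
Let $S=(S_0,\dots,S_r)\in\mathcal A^{r+1}$ satisfy $S_j=t^N\xi_j+O(t^{N+1})$.
Let $\psi_0,\dots,\psi_r\in\mathcal A$ be such that, for every $k\leq N$, the
coefficient of $t^k$ in each $\psi_j$ has degree at most $1$ in $\xi$. Then
there is no sum of squares $\sigma$ in $\mathcal A$ with
\[
G(S)=\sigma+\sum_{j=0}^r\psi_jG_j(S)+O(t^{(m+2)N+1}).
\]
\end{lemma}

\begin{proof}
Suppose that $\sigma$ exists, and put $\chi_j=S_j/m-\psi_j$. Euler's formula
gives $\frac1m\sum_js_jG_j=G+\frac2ms_0^{m+2}$. Hence
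\begin{equation}\label{eq:euler}
\sum_{j=0}^r\chi_jG_j(S)=\sigma+\frac2m\,t^{(m+2)N}+O(t^{(m+2)N+1}).
\end{equation}
Let $\mu\in\Z\cup\{\infty\}$ be the least order of the $\chi_j$.

{\sc Case 1: $\mu\leq N$.} The coefficient of $t^\mu$ in $\chi_j$ has degree at
most $1$, so it equals $\ell_j(1,\xi)$ for a linear form $\ell_j\in\K[s]$. The
$\ell_j$ are not all zero. By rigidity, the form $F=\sum_j\ell_jM_j$ of degree
$m$ is not an SOS over $\K$, and in particular $F\neq0$. The left-hand side of
\eqref{eq:euler} is $t^{\mu+(m-1)N}(F(1,\xi)+O(t))$. Since
$\mu+(m-1)N<(m+2)N$, the polynomial $F(1,\xi)$ is the lowest coefficient of
$\sigma$. The lowest coefficient of a sum of squares in $\mathcal A$ is an SOS in
$\K[\xi]$. Here the polynomials being squared have degree at most $m/2$.
Homogenizing them shows that $F$ is an SOS over $\K$, a contradiction.

{\sc Case 2: $\mu>N$.} Let $p$ be a real zero of $M$ with $p_0=1$. The equations
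$t^{-N}(S_j-p_jS_0)=0$, for $1\leq j\leq r$, have the form $\xi_j-p_j+O(t)=0$.
By the formal implicit function theorem they have a solution
$\xi(t)\in\R[[t]]^r$. Substitute it in \eqref{eq:euler}, which does not decrease
orders. Now $S=S_0p$, and $\nabla M$ vanishes on the line through $p$ because $p$
is a minimizer of $M$. So the left-hand side becomes
$(m+2)\chi_0S_0^{m+1}=O(t^{(m+2)N+1})$. Thus $\sigma$ becomes a sum of squares in
$\R((t))$ with lowest coefficient $-2/m$, which is impossible.
\end{proof}

Let $\mathcal B=\K[t,t^N\xi_1,\dots,t^N\xi_r]\subset\mathcal A$. If all
coordinates of $\gamma\in\mathcal A^n$ lie in $t^{-1}\mathcal B$, then
\begin{equation}\label{eq:pole}
q(\gamma)\in t^{-\deg q}\mathcal B\qquad\text{for every }q\in\K[x].
\end{equation}

\begin{proposition}\label{prop:crit}
Let $0\leq h<N$ be an integer and let $f=G(s_0(x),\dots,s_r(x))+E(x)$, where
$s_j,E\in\Q[x]$ and $\deg s_j\leq h+1$. Assume that there is
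$\gamma\in(t^{-1}\mathcal B)^n$ such that
\begin{itemize}
\item[\rm a)] $s_j(\gamma)=t^N\xi_j+O(t^{N+1})$ for $0\leq j\leq r$;
\item[\rm b)] $E(\gamma)$ and all $(\partial_iE)(\gamma)$ are $O(t^{(m+3)N-h})$.
\end{itemize}
Then every certificate for $f$ over $\K$ has a cofactor of degree at least
$N-h$.
\end{proposition}

\begin{proof}
Suppose that \eqref{eq:cert} holds with $\deg\phi_i\leq N-h-1$ for all $i$. Put
\[
S_j=s_j(\gamma),\qquad \psi_j=\sum_i(\phi_i\,\partial_is_j)(\gamma).
\]
By b) and \eqref{eq:pole}, $E(\gamma)$ and all $(\phi_i\,\partial_iE)(\gamma)$
are $O(t^{(m+2)N+1})$. Substituting $\gamma$ in \eqref{eq:cert} and using the
chain rule, we get
\[
G(S)=\sigma(\gamma)+\sum_j\psi_jG_j(S)+O(t^{(m+2)N+1}).
\]
By \eqref{eq:pole}, $\psi_j\in t^{-(N-1)}\mathcal B$. So each term of $\psi_j$
of degree at least $2$ in $\xi$ has order at least $2N-(N-1)>N$. This
contradicts Lemma~\ref{lem:key}.
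\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} in case i)}\label{sec:large}

Take $M=M^{\rm Mo}$ if $\K=\R$ and $M=M^{\rm S}$ if $\K=\Q$, so that $r=2$ and
$m\leq6$. Put $e=d/2$ and $b=\lfloor(d-2)/10\rfloor\geq3$. Define
\[
s_0=x_n^{b-1}(1-x_n),\quad s_1=x_1^{b-1}x_2-1,\quad s_2=x_3-x_2^b,\quad
u_i=x_i-x_{i-1}^e\ \ (4\leq i\leq n),
\]
and
\[
f_0=G(s_0,s_1,s_2)+\sum_{i=4}^nu_i^2 .
\]
Let $P_1,\dots,P_{n+2}$ be the polynomials $s_1^5$, $s_2^5$ and
$x_n^{5(b-1)}(x_i-1)$ for $1\leq i\leq n$. We have $\deg f_0\leq d$ and
$\deg P_j\leq5b\leq d/2-1$.

\emph{Admissibility.} We apply Lemma~\ref{lem:morse} with $a=(1,\dots,1)$, where
$f_0$, $\nabla f_0$ and all $P_j$ vanish. Condition b) holds because the
gradients at $a$ of the last $n$ polynomials $P_j$ form a basis. For condition
a), let $x\neq a$ be a complex solution. Then $x_n=0$ and $s_0=s_1=s_2=0$. Since
$\nabla G(0)=0$, the point $x$ is critical for $\sum_iu_i^2$. The derivatives in
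$x_n,x_{n-1},\dots,x_4$ give in turn $u_n=u_{n-1}=\dots=u_4=0$. Hence $x_3=0$,
so $x_2=0$ and $s_1=-1$, a contradiction. We obtain an admissible polynomial
\[
f=G(s_0,s_1,s_2)+E,\qquad E=\sum_iu_i^2+\sum_jP_j^2Q_j,
\]
with minimum $0$ and bitsize $O(n\log d)$. It is an SOS over $\R$ when
$M=M^{\rm S}$.

\emph{Degree.} Let $N=b(b-1)^2e^{n-3}$ and $h=b+1$. Define
$\gamma\in(t^{-1}\mathcal B)^n$ by
\[
\gamma_1=t^{-1},\quad\gamma_2=t^{b-1}(1+t^N\xi_1),\quad
\gamma_3=\gamma_2^b+t^N\xi_2,\quad\gamma_i=\gamma_{i-1}^e\ \ (4\leq i\leq n).
\]
Then $s_1(\gamma)=t^N\xi_1$, $s_2(\gamma)=t^N\xi_2$ and $u_i(\gamma)=0$. As
$N>b(b-1)$, we have $\gamma_n=t^{N/(b-1)}(1+O(t))$, so
$s_0(\gamma)=t^N+O(t^{N+1})$. This is condition a) of
Proposition~\ref{prop:crit}.

For condition b), note that each $u_i^2$ vanishes at $\gamma$ together with its
gradient. Each $P=P_j$ satisfies
\[
P(\gamma)=O(t^{5N-1}),\qquad(P\,\partial_iP)(\gamma)=O(t^{9N-b+1}).
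\]
The first estimate is clear. For $P=s_j^5$, the second follows from
$P\,\partial_iP=5s_j^9\,\partial_is_j$ and \eqref{eq:pole}. For the other $P$, it
holds because $(\partial_iP)(\gamma)$ has order at least $5N-N/(b-1)-1\geq4N$.
The $Q_j$ and their derivatives are $O(t^{-2})$ at $\gamma$. So $E(\gamma)$ and
all $(\partial_iE)(\gamma)$ are $O(t^{9N-h})$, which suffices since $m+3\leq9$.

Finally, $(b-1)^2\geq b+1$, and $b-1\geq d/20$ for even $d\geq32$. Therefore
\[
\cd_\K(f)\geq N-h\geq(b-1)^3e^{n-3}\geq10^{-3}(d/2)^n .
\]
This proves case i).\qed

\subsection{Proof of Theorem~\ref{thm:main} in case ii)}\label{sec:any}

When $d$ is small, the term $s_0^{m+2}$ and the polynomials $P_j$ above have too
high a degree. We simulate them with a bounded number of extra variables.

Take $M=M^{\rm CL}$ if $\K=\R$ and $M=M^{\rm S}$ if $\K=\Q$, so that $m=4$ and
$r\leq3$. Put $e=d/2$, $k=n-2r-6$ and $l=k-3\geq1$. Name the $n$ variables
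\[
v,\quad w,\quad z_0,\dots,z_k,\quad s_0,\dots,s_r,\quad y_0,\dots,y_{r+1}.
\]
Set $u_i=z_i-z_{i-1}^e$ for $1\leq i\leq k$, set $u=s_0-z_l(1-z_0)$, and let
\[
f_0=M(s)+(w-s_0^2)^2+w^2s_0^2+u^2+\sum_{i=1}^ku_i^2
+\sum_{j=0}^r(y_j-z_ks_j)^2+(y_{r+1}+1-vz_0)^2 .
\]
This polynomial is non-negative of degree $d$.

\emph{Admissibility.} We apply Lemma~\ref{lem:morse}, taking the variables
$y_0,\dots,y_{r+1}$ as the $P_j$. Let $a$ be the point with $v=z_0=\dots=z_k=1$
and all other coordinates zero. Then $f_0$, $\nabla f_0$ and the $y_j$ vanish at
$a$. A vector in the kernel of the Hessian of $f_0+\sum_jy_j^2$ at $a$ is
annihilated by
\[
dy_j,\quad dw,\quad dy_j-ds_j\ (j\leq r),\quad ds_0+dz_0,\quad
dz_i-e\,dz_{i-1},\quad dy_{r+1}-dv-dz_0 .
\]
Such a vector is zero, so condition b) holds.

For condition a), consider a complex critical point of $f_0$ with $y=0$. The
derivatives in the $y_j$ give $z_ks_j=0$ for all $j$, and $vz_0=1$. So the last
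$r+2$ squares in $f_0$ vanish and contribute nothing to the gradient. The
derivatives in $z_k,z_{k-1},z_{k-2}$ give in turn $u_k=u_{k-1}=u_{k-2}=0$, hence
$z_k=z_l^{e^3}$. The derivatives in $z_0,\dots,z_{l-1}$ give
\[
ez_0^{e-1}u_1=uz_l,\qquad ez_i^{e-1}u_{i+1}=u_i\quad(1\leq i<l).
\]
Suppose that $z_l=0$. As $z_0\neq0$, these equations give successively $u_1=0$,
$z_1\neq0$, $u_2=0$, and so on up to $z_l\neq0$, a contradiction. Hence
$z_l\neq0$, so $z_k\neq0$ and $s=0$. The derivative in $w$ now gives $w=0$. The
derivative in $s_0$ gives $u=0$, that is, $z_0=1$. The derivatives in
$z_l,\dots,z_1$ give in turn $u_l=\dots=u_1=0$. So the point is $a$.

We obtain an admissible $f=f_0+\sum_jy_j^2Q_j$ with minimum $0$ and bitsize
$O(n\log d)$. Again it is an SOS over $\R$ when $M=M^{\rm S}$.

\emph{Degree.} Let $N=e^l$, $h=0$ and $E=f-G(s)$, where $G=M+s_0^6$. Define
$\gamma\in(t^{-1}\mathcal B)^n$ by
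\begin{gather*}
v=t^{-1},\qquad z_i=t^{e^i},\qquad s_0=t^N(1-t),\qquad
s_j=t^N\xi_j\ \ (1\leq j\leq r),\\
w=s_0^2-s_0^4+s_0^6,\qquad y_j=z_ks_j\ \ (0\leq j\leq r),\qquad y_{r+1}=0.
\end{gather*}
Condition a) of Proposition~\ref{prop:crit} is clear. For condition b), we check
that each part of $E$ is $O(t^{7N})$ at $\gamma$, together with its gradient.
\begin{itemize}
\item The squares $u^2$ and $u_i^2$, and the last $r+2$ squares in $f_0$, vanish
at $\gamma$ with their gradients.
\item Each $y_j$ has order at least $(e^3+1)N\geq9N$. So $y_j^2Q_j$ and its
gradient have order at least $9N-2\geq7N$.
\item What remains is $E_0=(w-s_0^2)^2+w^2s_0^2-s_0^6$. At $\gamma$ we have
$E_0=O(t^{8N})$ and
\[
\frac{\partial E_0}{\partial w}=2(1+s_0^2)w-2s_0^2=2s_0^8,\qquad
\frac{\partial E_0}{\partial s_0}=-4s_0(w-s_0^2)+2w^2s_0-6s_0^5=O(t^{7N}).
\]
\end{itemize}
Therefore $\cd_\K(f)\geq N=e^{n-2r-9}\geq(d/2)^{n-15}$.\qed

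\begin{remark}
Certificates with denominators, also studied in \cite{MSV}, escape this lower
bound. By Artin's theorem, there is a fixed non-zero form $A\in\Q[s]$ such that
$A^2M$ is an SOS over $\Q$. In both constructions $f-M(s)$ is an SOS over $\Q$,
and $A(s)$ is non-zero as a polynomial in $x$, as one sees by substituting
$\gamma$. So $f$ is a sum of squares of rational fractions of degree $O(d)$ with
rational coefficients.
\end{remark}

\subsection{Upper bounds}

The following bounds are short consequences of known results.

\begin{proposition}\label{prop:upper}
For even $d\geq4$, we have $D_\Q(n,d)\leq(d-1)^n+2n(d-2)$ for all $n$, and
$D_\Q(2,d)\leq3d-7$.
\end{proposition}

\begin{proof}
Let $f$ be admissible of degree at most $d$. We use the classical interpolation
by Bezoutians. For a complex critical point $\zeta$, write
$\partial_if=\sum_jg_{ij}(x)(x_j-\zeta_j)$ with $\deg g_{ij}\leq d-2$. The
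polynomial $\det(g_{ij})$ vanishes at every other critical point, and at $\zeta$
it equals the Hessian determinant, which is non-zero. So the polynomials of
degree at most $n(d-2)$ span the quotient by $\Ig(f)$ over $\C$, and hence over
$\Q$. By Theorem~\ref{thm:MSV}, $f$ is congruent to a rational SOS $\sigma$ of
degree at most $2n(d-2)$. Theorem~\ref{thm:DFGS}, applied to $f-\sigma$, gives
the first bound.

Let $n=2$. Non-negative quadratic polynomials are SOS over $\Q$, so we may assume
$\deg f=d$. Let $\bar f$ be the homogenization of $f$, and let $g_1,g_2$ be the
homogenizations of $\partial_1f,\partial_2f$ in degree $d-1$. One of $g_1,g_2$ is
not divisible by $x_0$, so they define a finite scheme
$Z\subset\mathbb P^2_\Q$. Put $k=2(d-2)$. Apply Theorem~\ref{thm:Sch} in the
local rings of $\mathbb P^2_\Q$ at the points of $Z$. It shows that the
restriction to $Z$ of the non-negative form $x_0^{2k-d}\bar f$ is a sum of
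squares of sections of $\mathcal O_Z(k)$. By the Koszul resolution of $Z$ and the
vanishing of $H^2(\mathbb P^2,\mathcal O(-2))$, these sections lift to forms of
degree $k$. The complete intersection ideal $\langle g_1,g_2\rangle$ is
saturated. So $x_0^{2k-d}\bar f$ is a rational SOS modulo this ideal, with
cofactors of degree $2k-(d-1)=3d-7$. It remains to set $x_0=1$.
\end{proof}

\begin{corollary}\label{cor:main}
For all $n\geq3$ and all even $d\geq4$,
\[
\lfloor2^{-60}(d/2)^n\rfloor\leq D_\R(n,d)\leq D_\Q(n,d)\leq(d-1)^n+2n(d-2).
\]
\end{corollary}

\begin{proof}
If $d\geq32$ or $n\geq16$, the first inequality follows from
Theorem~\ref{thm:main}, using $(d/2)^{15}<2^{60}$ when $d\leq30$. Otherwise its
left-hand side is zero. The second inequality is trivial and the third is
Proposition~\ref{prop:upper}.
\end{proof}

\section{Bitsize of the squares}\label{sec:bits}

We now disregard the cofactors. Let $\|q\|$ be the sum of the absolute values of
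the coefficients of $q$.

\begin{theorem}\label{thm:bits}
Let $n\geq4$ and $\tau\geq3$ be integers, and let $d\geq6$ be even. There is an
admissible $f\in\Z[x]$, of degree $d$ and bitsize at most $2\tau+O(n\log d)$,
such that every real SOS $\sum_jc_jq_j^2$ which agrees with $f$ at its real
critical points satisfies
\[
\log_2\sum_jc_j\|q_j\|^2\geq2\tau(d/2)^{n-3}-3 .
\]
\end{theorem}

So a rational SOS congruent to $f$ modulo $\Ig(f)$ takes
$\Omega(\tau(d/2)^{n-3})$ bits in total. If the number of squares and their
degrees are $d^{O(n)}$, as in \cite{MSV,BKM}, then a single weight or coefficient
has bitsize at least $\frac23\tau(d/2)^{n-3}-O(n^2\log d)$.

The proof runs Robinson's nine-point argument \cite{Rob} on a grid of doubly
exponentially small mesh. The mesh is produced by repeated powering, as in
\cite{OD,RW}.

\begin{proof}
Consider Robinson's non-negative form
\[
\bar R(s_1,s_2,z)=s_1^6+s_2^6+z^6-s_1^4s_2^2-s_1^2s_2^4-s_1^4z^2-s_1^2z^4
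-s_2^4z^2-s_2^2z^4+3s_1^2s_2^2z^2 .
\]
The polynomial $R(\xi)=\bar R(\xi_1,\xi_2,1)$ equals $1$ at the origin and
vanishes at the other eight points of $\{-1,0,1\}^2$. Its complex critical points
are non-degenerate (a direct computation, recorded in \cite[Section~3.1]{MSV}).

Put $e=d/2$ and $k=n-3$, and name the variables $s_1,s_2,z_0,\dots,z_k$. Let
$u_0=2^\tau z_0-1$ and $u_i=z_i-z_{i-1}^e$ for $1\leq i\leq k$. The map
$z\mapsto(u_0,\dots,u_k)$ is a polynomial automorphism. Define
\[
U=\sum_{i=0}^ku_i^2,\qquad f_\lambda=\bar R(s_1,s_2,z_k)+\lambda U .
\]

\emph{Admissibility.} Let $\lambda\neq0$ and consider a complex critical point
of $f_\lambda$. If $z_i=0$ for some $i\geq1$, the derivative in $z_i$ gives
$u_i=0$, so $z_{i-1}=0$. If $z_0=0$, the derivative in $z_0$ is
$-2^{\tau+1}\lambda\neq0$. Hence no $z_i$ vanishes. In the local coordinates
$\xi=s/z_k$ and $z$, we have $f_\lambda=z_k^6R(\xi)+\lambda U$. So $\xi$ is a
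critical point of $R$, and the Hessian is block diagonal. The block in $\xi$ is
invertible. The block in $z$ is the Hessian of $cz_k^6+\lambda U$, where
$c=R(\xi)$ is one of finitely many critical values.

If $c=0$, this block is invertible, because $(u_0,\dots,u_k)$ are coordinates. If
$c\neq0$, the critical point satisfies $\partial U/\partial z_i=0$ for $i<k$ and
$\partial U/\partial z_k\neq0$. The Jacobian matrix of
$\nabla_z(cz_k^6+\lambda U)$ with respect to $(z_1,\dots,z_k,\lambda)$ is then
triangular. Its diagonal entries are $-2\lambda ez_i^{e-1}$, for $0\leq i<k$, and
$\partial U/\partial z_k$, which are all non-zero. By Sard's theorem, almost
every $\lambda$ is good for $\Omega=\C^n$. Lemma~\ref{lem:grid} gives a good
integer $\lambda$ with $1\leq\lambda\leq nd^{n+1}+1$. We take $f=f_\lambda$.

Let $z^*_i=2^{-\tau e^i}$ and $\rho=z^*_k\leq2^{-9}$. Then $f$ vanishes at the
eight points $(\rho\xi,z^*)$ with $\xi\in\{-1,0,1\}^2\setminus\{0\}$. In
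particular $f$ is admissible, and these points are critical.

\emph{A ninth critical point.} Let $z'$ minimize the coercive polynomial
$z_k^6+\lambda U$. Since $\bar R$ is even in $s_1$ and $s_2$, the point $(0,z')$
is critical for $f$. Comparing with the value $\rho^6$ at $z^*$ gives
$|z'_k|\leq\rho$ and $|u_i(z')|\leq\rho^3$. By induction on $i$, we get
$|z'_i|\leq1/4$. Note that $|ez^{e-1}|\leq1/2$ for $|z|\leq1/4$. At $z'$, the
critical equations read
\[
\lambda u_k=-3z_k^5,\qquad u_i=ez_i^{e-1}u_{i+1}\ \ (1\leq i<k),\qquad
2^\tau u_0=ez_0^{e-1}u_1 .
\]
They give $|u_i(z')|\leq3\rho^5$ for all $i$. Hence $|z'_0-z^*_0|\leq3\rho^5$ and
$|z'_i-z^*_i|\leq\frac12|z'_{i-1}-z^*_{i-1}|+3\rho^5$, so that
\begin{equation}\label{eq:close}
|z'_i-z^*_i|\leq6\rho^5\quad(0\leq i\leq k),\qquad
f(0,z')\geq(z'_k)^6\geq\rho^6/2 .
\end{equation}

\emph{The estimate.} Each $q=q_j$ vanishes at the eight zeros above. Put
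$\omega_0=-2$ and $\omega_{\pm1}=1$, and consider the finite difference
\[
\Delta(p)=\sum_{\xi\in\{-1,0,1\}^2}\omega_{\xi_1}\omega_{\xi_2}\,p(\rho\xi).
\]
It sends $s_1^as_2^b$ to $4\rho^{a+b}$ if $a$ and $b$ are both even and positive,
and to $0$ otherwise. For $p=q(\,\cdot\,,z^*)$ we have $\Delta(p)=4q(0,z^*)$ and
$\|p\|\leq\|q\|$. Thus $|q(0,z^*)|\leq\rho^4\|q\|$.

On $[-1/4,1/4]^{k+1}$, every monomial is $1$-Lipschitz for the maximum norm. By
\eqref{eq:close}, it follows that
$|q(0,z')|\leq(\rho^4+6\rho^5)\|q\|\leq2\rho^4\|q\|$. Therefore
\[
\frac{\rho^6}2\leq f(0,z')=\sum_jc_jq_j(0,z')^2\leq4\rho^8\sum_jc_j\|q_j\|^2 .
\]
As $\rho=2^{-\tau e^{n-3}}$, the theorem follows.
\end{proof}

\section*{Conclusions and perspectives}

Under the hypotheses of \cite{MSV}, and for each fixed $n\geq3$, the cofactors of
a certificate have worst-case degree $\Theta(d^n)$. For large $n$, the cofactors
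in Theorem~\ref{thm:main} have $d^{\Omega(n^2)}$ coefficients in the dense
representation. So the running time $d^{O(n)}$ of \cite{MSV} cannot be kept if
the identity \eqref{eq:cert} itself is to be output in that representation.

Three questions remain. First, for fixed $d$, we only locate the base of the
exponential growth between $d/2$ and $d-1$. Second, we prove no lower bound on the
number of non-zero terms of the cofactors. Third, our bounds concern exact
certificates for $f$, and we make no claim about certificates for
$f+\varepsilon$ with $\varepsilon>0$.

\appendix

\section{Proofs of Lemmas~\ref{lem:grid} and~\ref{lem:morse}}\label{app:generic}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Let $W\subset\C^n\times\C^\nu$ be defined by the vanishing of $\nabla f_\lambda$
and of the Hessian determinant of $f_\lambda$. These are $n$ equations of degree
at most $d$ and one of degree at most $nd$. By the B\'ezout inequality
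\cite{Hei}, the degrees of the irreducible components of $W$ add up to at most
$nd^{n+1}$. By assumption, no component which meets $\Omega\times\C^\nu$
dominates $\C^\nu$. Projection does not increase degrees, and a proper subvariety
of degree $\delta$ lies in a hypersurface of degree at most $\delta$ \cite{Hei}.
So some non-zero polynomial of degree at most $nd^{n+1}$ vanishes at every
$\lambda$ which is not good. It cannot vanish on the whole grid.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:morse}]
Let $\Omega$ be the set where some $P_j$ is non-zero. The polynomials $1$,
$x_i^2$ and $(x_i+1)^2$ span a space containing all affine functions. If
$P_j(\zeta)\neq0$, the gradients at $\zeta$ of the polynomials
$P_j^2\cdot(x_i-\zeta_i)$ span $\C^n$. So $(x,\lambda)\mapsto\nabla f(x)$ is a
submersion for $x\in\Omega$, and Lemma~\ref{lem:grid} gives good parameters in
the stated range. Outside $\Omega$ we have $\nabla f=\nabla f_0$, so $a$ is the
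only critical point there. It is non-degenerate by b), since $Q_j(a)\geq1$.
Finally, $f\geq0$ on $\R^n$ and $f(a)=0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

{\sc The forms $M^{\rm Mo}$ and $M^{\rm CL}$.} Each can be written as
$M=\sum_{i=0}^rs^{\alpha_i}-(r+1)s^\beta$, where the exponents $\alpha_i$ are
even and linearly independent, and $\beta$ is their mean. So $M$ is non-negative
by the inequality of arithmetic and geometric means, and it vanishes at
$(1,\dots,1)$.

Suppose that $F=\sum_{i,j}a_{ij}s_iM_j$ is a real SOS. Let $\Gamma$ be the group
of sign changes $\varepsilon\in\{\pm1\}^{r+1}$ with $\varepsilon^\beta=1$. It
fixes $M$ and acts on $s_iM_j$ by the character $\varepsilon_i\varepsilon_j$,
which is non-trivial for $i\neq j$. So the average of $F$ over $\Gamma$ is the
SOS
\[
\bar F=\sum_ja_{jj}s_jM_j=\sum_ic_is^{\alpha_i}-\Big(\sum_ic_i\Big)s^\beta,
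\qquad c_i=\sum_ja_{jj}\alpha_{ij}.
\]
The exponents occurring in the squared polynomials lie in half the Newton
polytope \cite{Rez}. So the only monomials available are
$s_0^3,s_1^2s_2,s_1s_2^2,s_0s_1s_2$ for $M^{\rm Mo}$, and
$s_0^2,s_1s_2,s_2s_3,s_1s_3$ for $M^{\rm CL}$. Neither $s^{\alpha_i}$ nor
$s^\beta$ is a product of two distinct monomials from the list. Hence all
$c_i\geq0$ and $-\sum_ic_i\geq0$. So all $c_i$ vanish, and therefore all $a_{jj}$
vanish. Since $F$ is non-negative with average zero, $F=0$.

It remains to see that the products $s_iM_j$ with $i\neq j$ are linearly
independent. For distinct $i,j\geq1$, the products $s_iM_0$, $s_0M_j$ and
$s_iM_j$ contain the monomials $s_0^{m-1}s_i$, $s_0s^\beta/s_j$ and
$s_i^{m-1}s_j$, respectively. By inspection, each of these monomials occurs in
only one of the products.

\medskip\noindent
{\sc The form $M^{\rm S}$.} We follow the Galois argument of \cite{Sch16}. The
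polynomial $T^4-T+1$ has no real root. It is irreducible modulo $2$ and has an
irreducible cubic factor modulo $3$, so its Galois group is $S_4$. Let
$\theta_1,\dots,\theta_4$ be its roots, with $\theta_2=\bar\theta_1$ and
$\theta_4=\bar\theta_3$, and let $l_i=s_0+\theta_is_1+\theta_i^2s_2$. Then
$M=M^{\rm S}=|l_1l_3|^2$ is a sum of two real squares. Any three of the $l_i$ are
linearly independent. The six points
\[
p_{ij}=(\theta_i\theta_j:-\theta_i-\theta_j:1),
\]
where two of the lines $l_i=0$ meet, are singular points of $M=0$ and are
conjugate over $\Q$. The point $p_{12}$ is real and has non-zero first
coordinate.

Suppose that $F=\sum_j\ell_jM_j$ is an SOS of rational quadratic forms $q$. As
$F$ vanishes at the real point $p_{12}$, so does each $q$. Being rational, $q$
then vanishes at all six points. Each of the four lines contains three of these
points, so $q$ is divisible by every $l_i$. Hence $q=0$ and $F=0$.

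Thus the derivation $\vartheta=\sum_j\ell_j\,\partial/\partial s_j$ annihilates
$l_1l_2l_3l_4$. It follows that $l_i$ divides $\vartheta(l_i)$, so
$\vartheta(l_i)=\kappa_il_i$ with $\kappa_i\in\C$. The linear relation among the
$l_i$ is unique up to scaling and involves all four. So the $\kappa_i$ have a
common value $\kappa$. Then $0=\vartheta(M)=4\kappa M$, so $\vartheta=0$ and all
$\ell_j$ vanish.\qed

\end{document}
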